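# Error bounds and optimality conditions for multidimensional control problems with a lower bound on the Jacobian determinant

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study Dieudonné-Rashevsky type problems whose gradient restriction is a lower bound for the local volume ratio:

$$(\mathrm P)\qquad F(x)=\int_\Omega f(s,x(s),Jx(s))\,ds\longrightarrow\inf!\,;\qquad x=x_0\ \text{ on }\partial\Omega\,;\tag{1.1}$$

$$\det Jx(s)\geqslant a(s)\quad\text{for almost all }s\in\Omega .\tag{1.2}$$

Here $\Omega\subset\mathbb R^n$, $n\geqslant2$, is a bounded Lipschitz domain, and $x_0$ is an orientation-preserving bi-Lipschitz homeomorphism of $\mathbb R^n$. The measurable function $a$ lies between two positive constants and satisfies $\int_\Omega a<|x_0(\Omega)|$, so that the boundary values leave some spare volume. Condition (1.2) is the basic example of a polyconvex gradient restriction. It prevents folding in image registration and describes locking under compression in elasticity.

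Wagner proposed to derive Pontryagin's principle for such problems by replacing the polyconvex restriction with an exact penalty term.⁰¹⁾ His paper leaves two questions. First, his penalty measures the pointwise violation of the restriction, whereas the theorem of Clarke invoked there requires the distance to the feasible domain. Passing from one to the other needs an *error bound*: a map which violates (1.2) slightly must be proportionally close to a map which satisfies it. Secondly, the regular case $\lambda_0>0$ is obtained there only when the restriction is inactive. We answer both questions for (1.2), in every dimension.

Our main result is the error bound (Theorem 3.1.). Fix $L>0$, and let $x\in W^{1,1}$ have the boundary values $x_0$. This map may fold, collapse or reverse orientation. We construct a $C$-bi-Lipschitz homeomorphism $\hat x$ with the same boundary values which satisfies (1.2) exactly, and for which

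$$\|J\hat x-Jx\|_{p}\leqslant C\,\frac{p}{p-1}\,\big\|\,(a-\det Jx)_++(|Jx|-L)_+\big\|_{p}\qquad\text{for all }1<p\leqslant\infty .\tag{1.3}$$

The constant $C$ depends neither on $x$ nor on $p$. For integrands obeying a standard growth condition, and in the usual class of deformations without cavitation, we obtain two further results.

- The $L^\infty$-norm of $(a-\det Jx)_+$ is an exact penalty. So is its $L^p$-norm, $p>1$, among the maps with $|Jx|\leqslant L$, provided that (P) has a minimizer among them and $f$ has locally bounded derivatives (Theorem 4.3.).
- Every minimizer satisfies a multiplier rule with $\lambda_0=1$ and a unique, integrable multiplier for (1.2). For polyconvex integrands with a $C^1$ convex representative, this yields Pontryagin's principle (Theorem 4.4.). The canonical equation holds for variations of the form $\varphi\circ x^*$, and for all variations if the minimizer $x^*$ is Lipschitz and the data are bounded.

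We do not treat an additional *active* convex restriction $Jx\in\mathrm K$. For such a restriction, the linear error bound fails in general (Remark 3.6.).

Estimate (1.3) resembles the rigidity estimate for $SO(n)$. It is also related to truncation theorems, which bring a gradient uniformly close to a given set.⁰²⁾ For determinant restrictions, corrections in $W^{1,p}$ with $p<n$ have been obtained by convex integration, but these need not be injective or continuous. Distances to volume-preserving maps have been estimated for the maps themselves rather than their gradients, and a bi-Lipschitz cut-off is known in the plane.⁰³⁾ The closest earlier work is that of Fischer and Kneuss.⁰⁴⁾ Using a planar covering theorem, they solve $\det J\psi\geqslant\rho$ with bi-Lipschitz maps for $n=2$, and they stretch a small set $Z$ by a fixed factor at a $W^{1,p}$-cost of order $|Z|^{1/(2p)}$. Theorem 2.4. below holds in all dimensions and gives the order $|Z|^{1/p}$ for $p>1$. Multipliers for the equality $\det Jx=1$ have been constructed under additional regularity assumptions on the minimizer.⁰⁵⁾

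In *Section 2*, we solve the divergence inequality and the Jacobian inequality with Lipschitz maps. *Section 3* contains the removal of folds and the proof of the error bound. Exact penalization and the optimality conditions follow in *Section 4*. In *Section 5*, we apply them to hyperelastic image registration.

---

⁰¹⁾ [Wagner 13], Proposition 3.8., Theorem 4.3. and Propositions 4.4. and 5.2.; compare [Clarke 90], Proposition 2.4.3. No result of [Wagner 13] is used below.

⁰²⁾ [Friesecke/James/Müller 02]. For truncation, see [Müller 99] (convex sets) and [Growth 27] (certain polyconvex sets).

⁰³⁾ [Koumatos/Rindler/Wiedemann 15], [Policastro 17] and [Benešová/Kružík 16], respectively.

⁰⁴⁾ [Fischer/Kneuss 14], Theorems 3 and 5. The use of such maps as variations in elasticity is proposed there as well.

⁰⁵⁾ [Le Tallec/Oden 81], [Chaudhuri/Karakhanyan 09].

### Notations.

For matrices, $|v|$ is the Euclidean norm, $v:w$ the scalar product and $E$ the unit matrix. We write $|Z|$ for the Lebesgue measure, $\|\cdot\|_p$ for the $L^p$-norm and $p'=p/(p-1)$, with $\infty'=1$. The space $W_0^{1,\infty}(D,\mathbb R^n)$ consists of the Lipschitz maps on $\mathbb R^n$ which vanish outside $D$.

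$M$ is the uncentered maximal operator over open balls. By $h^*$ we denote the decreasing rearrangement of $|h|$, and $h^{**}(t)=t^{-1}\int_0^th^*$. We use the standard inequalities $\int|hk|\leqslant\int h^*k^*$, $(Mh)^*\leqslant Ch^{**}$ and $\|h^{**}\|_p\leqslant p'\|h\|_p$.

A cube $Q$ has centre $s_Q$ and side length $\ell_Q$, and $\lambda Q$ is the open concentric cube with side length $\lambda\ell_Q$. The *Whitney cubes* of a bounded open set $O$ are closed dyadic cubes with disjoint interiors and union $O$, chosen such that $10n^2\ell_Q\leqslant\operatorname{dist}(Q,\mathbb R^n\setminus O)\leqslant C(n)\,\ell_Q$.

## 2. The divergence inequality and the Jacobian inequality.

### a) Basic assumptions.

**Assumptions 2.1. (Domain, boundary values and lower bound)**

*1) $n\geqslant2$, and $\Omega\subset\mathbb R^n$ is a bounded, strongly Lipschitz domain.*

*2) $x_0$ is an orientation-preserving bi-Lipschitz homeomorphism of $\mathbb R^n$. We put $D=x_0(\Omega)$.*

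*3) $a$ is measurable with $0<a_0\leqslant a\leqslant a_1$ and $\int_\Omega a\leqslant(1-\kappa)|D|$, where $0<\kappa<1$.*

These assumptions hold throughout. Constants $C,c>0$ may depend on $\Omega,x_0,a_0,a_1,\kappa$ and on the parameters fixed in the respective statement. They never depend on a Lebesgue exponent.

As a bi-Lipschitz image of $\Omega$, the set $D$ is a John domain. We need two consequences.⁰⁶⁾

(J1) The divergence maps $W_0^{1,2}(D,\mathbb R^n)$ onto the space of $L^2$-functions with mean value zero.

(J2) There are a Whitney cube $Q_0$ of $D$ and a constant $C_1$ with the following property. Every Whitney cube $Q$ is the end of a chain $Q_0,Q_1,\dots,Q_k=Q$ of distinct Whitney cubes, in which consecutive cubes touch and $Q\subset C_1Q_i$ for all $i$.

### b) An estimate for nonnegative pressures.

The following lemma contains the endpoint estimate $\|q\|_1\leqslant C\|\sigma\|_1$. The sign of $q$ is essential for it.⁰⁷⁾

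**Lemma 2.2.** *Let $S\subset D$ be measurable with $|S|\geqslant\kappa|D|/2$. Assume that $q\in L^2(D)$ and $\sigma\in L^2(D,\mathbb R^{n\times n})$ satisfy $q\geqslant0$, $q=0$ on $S$, and $\partial_iq=\sum_j\partial_j\sigma_{ij}$ in the sense of distributions. Then*

$$\int_Dq\,h\leqslant C_0\int_0^{|D|}\sigma^*(t)\,h^{**}(t)\,dt\qquad\text{for all }0\leqslant h\in L^\infty(D),\tag{2.1}$$

*where $C_0$ depends only on $D$ and $\kappa$.*

**Proof.** Extend $\sigma$ by zero and put $N(m)=\int_0^\infty\sigma^*(t)\min(1,m/t)\,dt$. Then $N(m)$ is nondecreasing and $N(m)/m$ is nonincreasing. Since $h^{**}(t)=\int_0^\infty\min(1,|\{h>\lambda\}|/t)\,d\lambda$, it suffices to prove

$$\int_Zq\leqslant C\,N(m)\qquad\text{for }Z\subset D,\ |Z|=m>0 .\tag{2.2}$$

• **Step 1.** *A local representation.* Fix a radial function $0\leqslant\omega\in C_c^\infty(B(0,n))$ with integral $1$ which is positive on $[-\frac12,\frac12]^n$. Put $\omega_\ell=\ell^{-n}\omega(\cdot/\ell)$, and let $\Gamma$ be the fundamental solution of the Laplacian. The field $k=\nabla\Gamma-\nabla\Gamma*\omega_\ell$ vanishes outside $B(0,n\ell)$, and $\operatorname{div}k=\delta_0-\omega_\ell$.

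The operator $R_\ell\sigma=\sum_{i,j}\partial_jk_i*\sigma_{ij}$ is composed of second-order Riesz transforms and the convolution with $\delta_0-\omega_\ell$. Hence $R_\ell$ and its adjoint are bounded on $L^2$ and of weak type $(1,1)$, uniformly in $\ell$.

For a subcube $Q$ of a Whitney cube, put

$$\widetilde Q=(2n+2)Q,\qquad q_Q=(q*\omega_{\ell_Q})(s_Q),\qquad \sigma_Q=|\widetilde Q|^{-1}\int_{\widetilde Q}|\sigma| .$$

On $2Q$, the differential equation gives $q-q*\omega_{\ell_Q}=R_{\ell_Q}(\sigma\mathbb 1_{\widetilde Q})$ and $|\nabla(q*\omega_{\ell_Q})|\leqslant C\sigma_Q/\ell_Q$. Therefore

$$|q-q_Q|\leqslant|R_{\ell_Q}(\sigma\mathbb 1_{\widetilde Q})|+C\sigma_Q\ \text{ on }2Q,\qquad\big|\{s\in2Q\mid|q-q_Q|>t\sigma_Q\}\big|\leqslant C|Q|/t\tag{2.3}$$

for all $t>0$. Since $q\geqslant0$, we also have

$$\int_Qq\leqslant C\,q_Q\,|Q| .\tag{2.4}$$

• **Step 2.** *A global representation.* Summing over the Whitney cubes, define

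$$R\sigma=\sum_Q\mathbb 1_Q\,R_{\ell_Q}(\sigma\mathbb 1_{\widetilde Q}),\qquad H\sigma=\sum_Q\sigma_Q\mathbb 1_{C_1Q}.$$

If two Whitney cubes $Q,Q'$ touch, then $|2Q\cap2Q'|$ is comparable to $|Q|$ and to $|Q'|$. Thus (2.3) gives $|q_Q-q_{Q'}|\leqslant C(\sigma_Q+\sigma_{Q'})$. By (J2),

$$|q_Q-q_{Q_0}|\leqslant C\,H\sigma\ \text{ on }Q,\qquad|q-q_{Q_0}|\leqslant|R\sigma|+C\,H\sigma\ \text{ on }D.\tag{2.5}$$

The cubes $\widetilde Q$ have bounded overlap. Hence $R$ and its adjoint $R'$ are bounded on $L^2$ and of weak type $(1,1)$. For the same reason,

$$\int_YH\sigma\leqslant C\int|\sigma|\,M\mathbb 1_Y\leqslant C\,N(m)\qquad\text{if }|Y|\leqslant m.\tag{2.6}$$

• **Step 3.** *The distribution of $q$.* Split $\sigma=\sigma_1+\sigma_2$ with $\sigma_1=\sigma\mathbb 1_{\{|\sigma|>\sigma^*(m)\}}$. Then $\|\sigma_1\|_1\leqslant N(m)$. If $|\theta|\leqslant\mathbb 1_Y$ and $|Y|\leqslant m$, the two bounds for $R'$ give

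$$\int\theta\,R\sigma_2\leqslant\sigma^*(m)\int_0^m(R'\theta)^*\,dt+C\int_m^\infty\sigma^*(t)\,\frac mt\,dt\leqslant C\,N(m).$$

Consequently, each of the functions $|R\sigma_1|$, $|R\sigma_2|$, $H\sigma$ and $M\sigma$ exceeds $CN(m)/m$ only on a set of measure at most $m$. Using this with $m/4$ in place of $m$, we get

$$\big|\{s\in D\mid|q-q_{Q_0}|+M\sigma>CN(m)/m\}\big|\leqslant m .$$

For $m_1=\kappa|D|/4<|S|$, this implies $q_{Q_0}\leqslant CN(m_1)/m_1$. The latter number is at most $CN(m)/m$ for every $m\leqslant|D|$. With $\lambda=CN(m)/m$ and a sufficiently large $C$, we therefore have

$$q_{Q_0}\leqslant\lambda,\qquad|\{q>\lambda\}|\leqslant m,\qquad|D\cap\{M\sigma>\lambda\}|\leqslant m.\tag{2.7}$$

• **Step 4.** *Conclusion.* Consider the maximal dyadic subcubes $Q$ of Whitney cubes on which the mean value of $q$ exceeds $A\lambda$, where $A$ is a large constant. Outside their union, $q\leqslant A\lambda$ a. e.

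By (2.4), each of these cubes satisfies $q_Q\geqslant cA\lambda$. If $Q$ is not contained in $\{M\sigma>\lambda\}$, then $\sigma_Q\leqslant C\lambda$. For large $A$, (2.3) then shows that $q>\lambda$ on at least half of $Q$. By (2.7), the selected cubes have total measure at most $3m$.

If a selected cube is not a Whitney cube, maximality gives $\int_Qq\leqslant2^nA\lambda|Q|$. If it is one, (2.4) and (2.5) give $\int_Qq\leqslant C\int_Q(\lambda+H\sigma)$. Summing up and using (2.6), we find $\int_Zq\leqslant C\lambda m+CN(3m)\leqslant CN(m)$. ∎

### c) Lipschitz solutions.

**Proposition 2.3. (Divergence inequality)** *Let $S\subset D$ be measurable with $|S|\geqslant\kappa|D|/2$, and let $0\leqslant h\in L^\infty(D)$. Then there exists $\varphi\in W_0^{1,\infty}(D,\mathbb R^n)$ with*

$$\operatorname{div}\varphi\geqslant h\ \text{ a. e. on }D\setminus S,\qquad\|J\varphi\|_p\leqslant C_0\,p'\,\|h\|_p\quad\text{for all }1<p\leqslant\infty.\tag{2.8}$$

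**Proof.** In $L^2(D,\mathbb R^{n\times n})$, consider the convex sets

$$\mathcal A=\{J\varphi\mid\varphi\in W_0^{1,2},\ \operatorname{div}\varphi\geqslant h\text{ on }D\setminus S\},\qquad\mathcal B=\{\Phi\mid\|\Phi\|_p\leqslant C_0p'\|h\|_p\text{ for all }1<p\leqslant\infty\}.$$

The set $\mathcal A$ is closed, and nonempty by (J1). The set $\mathcal B$ is weakly compact. If they were disjoint, there would be $\sigma\in L^2$ with

$$\sup_{\mathcal B}\int\sigma:\Phi<\inf_{\mathcal A}\int\sigma:J\varphi.\tag{2.9}$$

Since the infimum is finite, $\sigma$ annihilates the gradients of divergence-free fields. By (J1), there is $q\in L^2(D)$ with $\int\sigma:J\varphi=\int q\operatorname{div}\varphi$ for all $\varphi\in W^{1,2}_0$. We normalize it by $\int_Sq=0$.

The integral $\int q\,\theta$ is bounded below on the functions $\theta\in L^2$ with mean value zero and $\theta\geqslant h$ on $D\setminus S$. This forces $q=0$ on $S$ and $q\geqslant0$ elsewhere, and the infimum in (2.9) equals $\int qh$.

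On the other hand, $\mathcal B$ contains every $\Phi$ with $\Phi^*=C_0h^{**}$ on $(0,|D|)$. So the supremum in (2.9) is at least $C_0\int_0^{|D|}\sigma^*h^{**}$. This contradicts Lemma 2.2. Hence $\mathcal A\cap\mathcal B$ contains some $J\varphi$, and the extension of $\varphi$ by zero is Lipschitz. ∎

**Theorem 2.4. (Jacobian inequality)** *Fix $\rho_{\max}\geqslant1$. Let $\rho$ be measurable on $D$ with $0\leqslant\rho\leqslant\rho_{\max}$ and $\int_D\rho\leqslant(1-\kappa)|D|$. Then there is a $C$-bi-Lipschitz homeomorphism $\psi$ of $\mathbb R^n$, equal to the identity outside $D$, such that*

$$\det J\psi\geqslant\rho\ \text{ a. e. on }D,\qquad\|J\psi-E\|_p\leqslant C\,p'\,\|(\rho-1)_+\|_p\quad\text{for all }1<p\leqslant\infty.\tag{2.10}$$

**Proof.** The set $S=\{\rho\leqslant1-\kappa/2\}$ has measure at least $\kappa|D|/2$. Apply Proposition 2.3. to $h=(\rho-1)_+$, and put $\psi_1=\mathrm{id}+t\varphi$ and $j=\det J\psi_1$. The small number $t>0$ will depend only on $D$, $\kappa$ and $\rho_{\max}$.

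For small $t$, the map $\psi_1$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ which preserves $D$, and $j\geqslant1-\kappa/2\geqslant\rho$ on $S$. On $D\setminus S$, we have $j\geqslant1+th-Ct^2|J\varphi|^2$ and thus

$$j\geqslant1-Ct^2,\qquad(\rho-j)_+\leqslant(1-t)h+Ct^2|J\varphi|^2 .$$

The density $\rho_1=(\rho/j)\circ\psi_1^{-1}$ has the same integral as $\rho$. Since $(2p)'\leqslant2$, (2.8) gives $\|J\varphi\|_{2p}^2\leqslant4C_0^2\rho_{\max}\|h\|_p$. For small $t$ and all $1<p\leqslant\infty$, it follows that

$$\|(\rho_1-1)_+\|_p=\|(\rho-j)_+\,j^{1/p-1}\|_p\leqslant(1+Ct^2)(1-t+Ct^2)\|h\|_p\leqslant(1-t/2)\|h\|_p .$$

In particular, $\rho_1\leqslant\rho_{\max}$, and the step can be repeated with the same $t$. We obtain maps $\psi_k$ and densities $\rho_k$ with

$$\|J\psi_k-E\|_p\leqslant tC_0p'(1-t/2)^{k-1}\|h\|_p,\qquad\rho_k\leqslant1+(1-t/2)^k\rho_{\max}.$$

By the case $p=\infty$, the compositions $\Psi_k=\psi_k\circ\dots\circ\psi_1$ are uniformly bi-Lipschitz. Hence $\|J\Psi_k-J\Psi_{k-1}\|_p\leqslant C\|J\psi_k-E\|_p$, where $\Psi_0=\mathrm{id}$. So $\Psi_k$ converges in $W^{1,\infty}$ to a bi-Lipschitz map $\psi$ which satisfies the estimate in (2.10). Finally, $\rho/\det J\Psi_k=\rho_k\circ\Psi_k$ yields $\det J\psi\geqslant\rho$. ∎

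---

⁰⁶⁾ For (J1), see [Acosta/Durán/Muschietti 06]. For (J2), take the Whitney cubes met by a John curve and delete loops.

⁰⁷⁾ The idea of combining a weak type estimate with a sign condition is taken from [De Philippis/Rindler 16]. It goes back to Allard's strong constancy lemma.

## 3. The error bound.

### a) Statement of the theorem.

**Theorem 3.1. (Error bound for the restriction (1.2))** *Let Assumptions 2.1. hold, and fix $L>0$. There is a constant $C$ with the following property. For $x\in x_0+W_0^{1,1}(\Omega,\mathbb R^n)$, put*

$$d=\min\big(1,(a-\det Jx)_+\big)+(|Jx|-L)_+ .\tag{3.1}$$

*Then there exists a $C$-bi-Lipschitz homeomorphism $\hat x$ of $\mathbb R^n$, equal to $x_0$ outside $\Omega$, such that*

$$\det J\hat x\geqslant a\ \text{ a. e. on }\Omega,\qquad\|J\hat x-Jx\|_p\leqslant C\,p'\,\|d\|_p\quad\text{for all }1<p\leqslant\infty.\tag{3.2}$$

Composition with the maps from Theorem 2.4. cannot change the sign of a Jacobian. Folds must therefore be removed first.

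**Proposition 3.2. (Removal of folds)** *Fix $0<\varepsilon\leqslant1\leqslant L$. Let $x\colon\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and equal to the identity outside $\Omega$, and put $G=\{s\in\Omega\mid\det Jx(s)<\varepsilon\}$. Then there is a $C$-bi-Lipschitz homeomorphism $z$ of $\mathbb R^n$, equal to the identity outside $\Omega$, with $|\{z\neq x\}|\leqslant C|G|$.*

### b) Removal of folds.

We use two known theorems. Both hold in every dimension $n\geqslant 2$.

**Theorem 3.3. (Consequence of Reshetnyak's theorem)**⁰⁸⁾ *Let $h$ be $L$-Lipschitz on the closure of a ball $B$, with $\det Jh\geqslant\varepsilon>0$ a. e. Let $B'$ be an open ball disjoint from $h(\partial B)$ on which $\deg(h,B,\cdot)=1$. Then $h$ maps $B\cap h^{-1}(B')$ homeomorphically onto $B'$, and the inverse is Lipschitz with constant $\Lambda=L^{n-1}/\varepsilon$.*

In particular, a Lipschitz map of $\mathbb R^n$ with Jacobian bounded below by a positive constant, which is the identity outside a bounded set, is a bi-Lipschitz homeomorphism.

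**Theorem 3.4. (Sullivan's theorem)**⁰⁹⁾ *Let $U\subset\mathbb R^n$ be open, $B\subset U$ compact and $\eta>0$. Then there is $\delta>0$ with the following property. Every injective, locally bi-Lipschitz map $e\colon U\to\mathbb R^n$ with $\sup|e-\mathrm{id}|\leqslant\delta$ agrees on $B$ with a locally bi-Lipschitz homeomorphism $\chi$ of $\mathbb R^n$ satisfying $\sup|\chi-\mathrm{id}|\leqslant\eta$.*

**Proof of Proposition 3.2.** Put $\Lambda=L^{n-1}/\varepsilon$. By a *model* on a closed ball or cube, we mean a map $h$ with

$$\Lambda^{-1}|t-t'|\leqslant|h(t)-h(t')|\leqslant L|t-t'|,\qquad\det Jh\geqslant\varepsilon\ \text{ a. e.}$$

• **Step 1.** *For every $\delta>0$ there is $\vartheta\in(0,1)$, depending only on $\delta,n,L,\varepsilon$, with the following property. If $|G\cap B(s,\varrho)|\leqslant\vartheta|B(s,\varrho)|$ for all $\varrho\geqslant r$, then there is a model $h$ on $\overline B(s,r)$ with $|h-x|\leqslant\delta r$.*

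We may assume $\delta\leqslant1/(16\Lambda)$. Call $\varrho$ good if there is a model $h$ on $\overline B(s,\varrho)$ with $|h-x|\leqslant\delta\varrho$. All large radii are good, with $h=\mathrm{id}$. Put $\beta=1/(8L\Lambda)$. It suffices to show that $\beta\varrho$ is good whenever $\varrho\geqslant r$ is good.

Let $h$ be a model belonging to $\varrho$, and put $B=B(s,\varrho)$. If $\vartheta$ is small, there is an $L$-Lipschitz map $h'$ on $\overline B$ with $\det Jh'\geqslant\varepsilon$ a. e. and $|h'-x|\leqslant\beta\delta\varrho$. Otherwise, rescaling to the unit ball would give a sequence of $L$-Lipschitz maps which stay away from all such $h'$, while their Jacobians fall below $\varepsilon$ only on sets with measure tending to zero. This is excluded by the Arzelà-Ascoli theorem and the weak* continuity of the determinant.

Now $|h'-h|\leqslant\varrho/(8\Lambda)$, and $|h-h(s)|\geqslant\varrho/\Lambda$ on $\partial B$. Hence $\deg(h',B,\cdot)=\deg(h,B,\cdot)=1$ on $B'=B(h(s),\varrho/(2\Lambda))$. Moreover, $h'$ maps $\overline B(s,\beta\varrho)$ into $B'$. By Theorem 3.3., $h'$ is a model on this smaller ball, and $\beta\varrho$ is good.

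• **Step 2.** *Finitely many local models.* The number $\delta>0$ will be fixed in Step 3, depending only on $n,L,\varepsilon$. For small $\vartheta$, consider the bounded open set $O=\{M\mathbb 1_G>\vartheta\}$. It contains almost all of $G$.

Let $Q$ be a Whitney cube of $O$. Every ball $B(s_Q,\varrho)$ with $\varrho\geqslant C(n)\ell_Q$ meets the complement of $O$, so $G$ has density at most $\vartheta$ in it. For a suitable $\vartheta$, Step 1 provides a model on $\overline{3Q}$ within distance $\delta\ell_Q/2$ of $x$.

The models $h$ on $[-\frac32,\frac32]^n$ with $|h(0)|\leqslant\sqrt n$ form a totally bounded set in the uniform norm. Fix a finite $\delta/2$-net $\mathcal F$ within it. Then we can choose models of the form

$$h_Q(t)=b_Q+\ell_Q\,h\big((t-s_Q)/\ell_Q\big),\quad h\in\mathcal F,\ \ b_Q\in\ell_Q\mathbb Z^n,\qquad\text{with }|h_Q-x|\leqslant\delta\ell_Q\text{ on }3Q.\tag{3.3}$$

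Call $Q$ and $Q'$ neighbours if $3Q\cap3Q'\neq\emptyset$. Neighbours have comparable sizes. Up to translation and dilation, there are only finitely many configurations of a cube and its neighbours. The vectors $(b_{Q'}-b_Q)/\ell_Q$ are bounded and lie in a fixed lattice, so they too range over a finite set. Colour the cubes with $k=k(n)$ colours such that distinct neighbours have different colours.

• **Step 3.** *Gluing.*¹⁰⁾ Put $\lambda_j=1+1/j$. For each cube $Q$ of colour $j$, we construct a locally bi-Lipschitz homeomorphism $\chi_Q$ of $\mathbb R^n$ with $|\chi_Q-\mathrm{id}|\leqslant\eta_j\ell_Q$, where $0<\eta_1\leqslant\dots\leqslant\eta_k=1/4$. The maps $\hat h_Q=h_Q\circ\chi_Q$, defined on $2Q$, will satisfy

$$\hat h_Q=\hat h_{Q'}\ \text{ on }\lambda_jQ\cap\lambda_jQ'\qquad\text{whenever both colours are at most }j.\tag{3.4}$$

For $j=1$, take $\chi_Q=\mathrm{id}$. Let $Q$ have colour $j\geqslant2$, and let $Q'$ run through its neighbours of smaller colour. If there are none, take $\chi_Q=\mathrm{id}$ again. Otherwise, the maps $\hat h_{Q'}$ define a single map $\gamma$ on $\bigcup\lambda_{j-1}Q'$. With $\lambda=(\lambda_{j-1}+\lambda_j)/2$, put

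$$U=\lambda Q\cap\bigcup\lambda Q',\qquad B=\overline{\lambda_jQ}\cap\bigcup\overline{\lambda_jQ'},\qquad e=h_Q^{-1}\circ\gamma\ \text{ on }U.$$

On $U$, we have $|\gamma-h_Q|\leqslant C(\delta+\eta_{j-1})\ell_Q$ with $C=C(n,L)$. The set $h_Q(3Q)$ contains the ball of radius $\ell_Q/(2\Lambda)$ around every point of $h_Q(2Q)$. If $\delta+\eta_{j-1}$ is small, $e$ is therefore well defined and locally bi-Lipschitz, with

$$|e-\mathrm{id}|\leqslant C\Lambda(\delta+\eta_{j-1})\ell_Q .$$

It is injective as well. Indeed, two points of $U$ with the same image are then so close that they lie in a common cube $\lambda_{j-1}Q'$, where $\gamma=\hat h_{Q'}$ is injective.

Theorem 3.4. provides $\chi_Q$ with $\chi_Q=e$ on $B$, and (3.4) follows. Only finitely many pairs $(U,B)$ occur after rescaling. Hence the required smallness of $\delta+\eta_{j-1}$ depends only on $\eta_j,n,L,\varepsilon$. We choose $\eta_{k-1},\dots,\eta_1$ in this order, and then $\delta$.

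To obtain uniform Lipschitz bounds, rescale each $Q$ to the unit cube and always choose the same $\chi$ for the same rescaled triple $(U,B,e)$ and colour. Such a triple is determined by the following data: the positions and colours of the neighbours, the elements of $\mathcal F$ in (3.3), the vectors $(b_{Q'}-b_Q)/\ell_Q$, and the rescaled maps $\chi_{Q'}$.

By induction on the colour, the rescaled maps $\chi_Q$ belong to a finite family which does not depend on $x$. They preserve orientation, being at bounded distance from the identity. Thus every $\hat h_Q$ is $C$-Lipschitz on $2Q$ with $\det J\hat h_Q\geqslant c$.

• **Step 4.** *A global homeomorphism.* Define $z_1=\hat h_Q$ on $\lambda_kQ$ and $z_1=x$ outside $O$. On $O$, the difference $z_1-x$ is locally $C$-Lipschitz and bounded by $C\operatorname{dist}(\cdot,\mathbb R^n\setminus O)$. Hence $z_1$ is $C$-Lipschitz on $\mathbb R^n$. It satisfies $\det Jz_1\geqslant c$ a. e. and is the identity outside $\Omega\cup O$. By Theorem 3.3., it is a $C$-bi-Lipschitz homeomorphism.

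• **Step 5.** *Restoring the boundary values.* We may assume that $|G|$ is smaller than a fixed constant, since otherwise $z=\mathrm{id}$ will do. As $\Omega$ is strongly Lipschitz, there are a field $\nu\in C_c^\infty(\mathbb R^n,\mathbb R^n)$ with $|\nu|\leqslant1$ and numbers $c_0,t_0>0$ such that¹¹⁾

$$s+t\nu(s)\in\Omega\qquad\text{whenever }0<t\leqslant t_0\text{ and }\operatorname{dist}(s,\Omega)\leqslant c_0t.\tag{3.5}$$

With $A=1+8/c_0$, put

$$O'=\{M\mathbb 1_G>\vartheta A^{-n}\},\qquad\tau=\tfrac14\operatorname{dist}(\cdot,\mathbb R^n\setminus O'),\qquad\pi=\mathrm{id}+\tau\nu.$$

Then $|O'|\leqslant C|G|$ and $\tau\leqslant C|G|^{1/n}$. For small $|G|$, we have $\tau\leqslant t_0$, and $\tau\nu$ is $\frac12$-Lipschitz. Thus $\pi$ is a $2$-bi-Lipschitz homeomorphism, and $\pi(\Omega)\subset\Omega$ by (3.5).

Each $s\in O$ lies in a ball, of radius $r$ say, in which $G$ has density greater than $\vartheta$. This ball meets $\Omega$, and its $A$-fold dilate lies in $O'$. Hence $\operatorname{dist}(s,\Omega)\leqslant2r\leqslant c_0\tau(s)$, so that $\pi(O)\subset\Omega$ as well.

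Consequently, $z=\pi\circ z_1\circ\pi^{-1}$ is the identity outside $\Omega$. It agrees with $x$ outside $O'\cup z_1^{-1}(O')$, a set of measure at most $C|G|$. ∎

### c) Proof of the error bound.

**Proof of Theorem 3.1.** Extend $x$ by $x_0$. Put $\theta=\min(1,a_0/2)$ and $m=\int_{\{d\geqslant\theta\}}d$. Where $d<\theta$, we have $|Jx|<L+1$ and $\det Jx>a_0/2$.

• **Step 1.** *Lipschitz truncation.* For $w\in W_0^{1,1}(\Omega,\mathbb R^n)$ and $\lambda>0$, there is a $C\lambda$-Lipschitz map $w_\lambda\in W_0^{1,\infty}(\Omega,\mathbb R^n)$ with¹²⁾

$$|\{w_\lambda\neq w\}|\leqslant\frac C\lambda\int_{\{|Jw|>\lambda/2\}}|Jw| .$$

Take $w=x-x_0$ and $\lambda=2(L+1+\|Jx_0\|_\infty)$. On the domain of integration, $d\geqslant1$ and $|Jw|\leqslant Cd$. Thus $x_1=x_0+w_\lambda$ is $C$-Lipschitz, and

$$|\{x_1\neq x\}|+|\{s\in\Omega\mid\det Jx_1<a_0/2\}|\leqslant Cm.$$

• **Step 2.** *Removal of folds.* Almost everywhere on $\{\det Jx_1\geqslant a_0/2\}$, the chain rule applies to $x_0^{-1}\circ x_1$ and bounds its Jacobian below by a positive constant. Apply Proposition 3.2. to this map and compose the result with $x_0$. We get an orientation-preserving $C$-bi-Lipschitz homeomorphism $x_2$, equal to $x_0$ outside $\Omega$, such that $Z=\{x_2\neq x\}$ has measure at most $Cm$.

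Since $m\leqslant\theta^{1-p}\|d\|_p^p$, we have $\|\mathbb 1_Z\|_p\leqslant C\|d\|_p$ for finite $p$, and in the limit for $p=\infty$. Further, $Jx_2$ is bounded and equals $Jx$ a. e. outside $Z$. Hence

$$\|Jx_2-Jx\|_p+\|(a-\det Jx_2)_+\|_p\leqslant C\|d+\mathbb 1_Z\|_p\leqslant C\|d\|_p.\tag{3.6}$$

• **Step 3.** *Correction of the Jacobian.* The function $\rho=(a/\det Jx_2)\circ x_2^{-1}$ on $D$ is bounded by $C$ and has the integral $\int_\Omega a$. By (3.6), $\|(\rho-1)_+\|_p\leqslant C\|d\|_p$. Take $\psi$ from Theorem 2.4. and put $\hat x=\psi\circ x_2$. Then $\det J\hat x\geqslant a$ and $\|J\hat x-Jx_2\|_p\leqslant Cp'\|d\|_p$. Together with (3.6), this proves (3.2). ∎

### d) Remarks on sharpness.

**Remark 3.5.** The spare volume cannot be dispensed with. If $\int_\Omega a=|D|$, then (1.2) forces $\det J\hat x=a$, and this equation has no bi-Lipschitz solution in general.¹³⁾

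The exponent $p=1$ must be excluded as well. Let $x=x_0=\mathrm{id}$, $L\geqslant\sqrt n$ and $B(0,2)\subset\Omega$. For small $r$, take $a=2$ on $B(0,r)$, $a=1$ on the rest of $B(0,1)$, and $a=1/2$ elsewhere. Then $\|d\|_1=|B(0,r)|$. For $r\leqslant\varrho\leqslant1/2$, let $\zeta$ be a cut-off function between $B(0,\varrho)$ and $B(0,2\varrho)$. For any $C$-Lipschitz $\hat x$ satisfying (1.2), the Piola identity and the Poincaré inequality give

$$|B(0,r)|\leqslant\int\zeta\,(\det J\hat x-1)\leqslant C\int_{\{\varrho<|s|<2\varrho\}}|J\hat x-E| .$$

Summation over dyadic $\varrho$ yields $\|J\hat x-E\|_1\geqslant c\log(1/r)\,\|d\|_1$.

**Remark 3.6.** A given convex restriction cannot be preserved in general. Let $\mathrm K=\{v\mid|v_{ij}|\leqslant2\}$, $a=1/2$, $x_0=\mathrm{id}$ and $0\in\Omega$. Choose a smooth $\bar x=\mathrm{id}+\theta e_1$, with $\theta$ compactly supported in $\Omega$, which satisfies $J\bar x\in\mathrm K$ and (1.2) and has $J\bar x=\operatorname{diag}(2,1,\dots,1)$ on a small cube $[-\ell,\ell]^n$. Take $\zeta\in C_c^\infty((-\ell,\ell)^n)$ with $\zeta(0)>0$ and $|\nabla\zeta|\leqslant1$, and put

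$$x^k=\bar x+k^{-1}\zeta(s_1,ks_2,\dots,ks_n)\,e_1 .$$

These maps satisfy (1.2), and $\|\operatorname{dist}(Jx^k,\mathrm K)\|_p\leqslant Ck^{-1-(n-1)/p}$. Between $-\ell e_1$ and $0$, the first component of $x^k$ increases by $2\ell+\zeta(0)/k$. For a map $\hat x$ with $J\hat x\in\mathrm K$, the increase is at most $2\ell$. For fixed $n<p<\infty$, Morrey's inequality therefore bounds $\|J\hat x-Jx^k\|_p$ below by a positive multiple of $1/k$.

---

⁰⁸⁾ The map $h$ is quasiregular, hence open and discrete with positive local index; see [Rickman 93], Chapter I.4. So it is injective over $B'$. Its inverse is quasiconformal with derivative $(Jh)^{-1}\circ h^{-1}$.

⁰⁹⁾ [Sullivan 79]; a detailed account is [Tukia/Väisälä 81], Section 3. The deformation theorem there yields a locally bi-Lipschitz embedding $e_1$ close to the inclusion, with $e_1=\mathrm{id}$ on $B$ and $e_1=e$ outside a compact subset of $U$. Take $\chi=e\circ e_1^{-1}$ on $e(U)$ and $\chi=\mathrm{id}$ elsewhere.

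¹⁰⁾ Gluing colour by colour with finitely many configurations is the method of [Tukia/Väisälä 82], where the finiteness idea is credited to Carleson.

¹¹⁾ Take an inward field which is uniformly transversal to $\partial\Omega$, cf. [Grisvard 85], Lemma 1.5.1.9., and use local graph coordinates.

¹²⁾ This is the Acerbi-Fusco truncation with zero boundary values, combined with the weak type estimate for $M$; see [Diening/Málek/Steinhauer 08], Section 2.

¹³⁾ [Burago/Kleiner 98], [McMullen 98].

## 4. Exact penalization and the first-order necessary optimality conditions.

### a) Statement of the control problem.

We consider (P) on the class

$$\mathrm X=\{x\in x_0+W_0^{1,n-1}(\Omega,\mathbb R^n)\mid\operatorname{cof}Jx\in L^{n/(n-1)}\},\tag{4.1}$$

which contains $x_0+W_0^{1,n}(\Omega,\mathbb R^n)$. From now on, constants may also depend on $f$.

**Assumptions 4.1. (Assumptions about the integrand)**

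*1) $f(s,\xi,v)\geqslant0$ is measurable in $s$ and continuously differentiable in $(\xi,v)\in\mathbb R^n\times\mathbb R^{n\times n}$.*

*2) There is a function $0\leqslant b\in L^1(\Omega)$ such that*¹⁴⁾

$$|f_\xi(s,\xi,v)|+|f_v(s,\xi,v)\,v^{\mathrm T}|\leqslant C\,\big(f(s,\xi,v)+b(s)\big)\qquad\text{whenever }\det v>0.\tag{4.2}$$

*3) The infimum $V$ of $F$ over the maps $x\in\mathrm X$ satisfying (1.2) is finite.*

**Lemma 4.2.** *Let $x\in\mathrm X$ with $\det Jx>0$ a. e.*

*1) $x$ is injective outside a null set, and $\int_\Omega\theta(x)\det Jx=\int_D\theta$ for all measurable $\theta\geqslant0$. In particular, $\rho_x=(a/\det Jx)\circ x^{-1}$ is defined a. e. on $D$, and $\int_D\rho_x=\int_\Omega a$.*

*2) Let $\psi$ be a bi-Lipschitz homeomorphism of $\mathbb R^n$, equal to the identity outside $D$. Then $\psi\circ x\in\mathrm X$, and this map satisfies (1.2) if and only if $\det J\psi\geqslant\rho_x$ a. e.*

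*3) If Assumptions 4.1. hold and $\delta=\|\psi-\mathrm{id}\|_\infty+\|J\psi-E\|_\infty\leqslant1/2$, then*

$$\big|f(s,\psi\circ x,J(\psi\circ x))-f(s,x,Jx)\big|\leqslant C\delta\,\big(f(s,x,Jx)+b\big)\quad\text{a. e.}\tag{4.3}$$

**Proof.** Extend $x$ by $x_0$. For maps in $W^{1,n-1}_{\mathrm{loc}}$ with cofactors in $L_{\mathrm{loc}}^{n/(n-1)}$, the identity

$$\operatorname{div}\big((\operatorname{cof}Jx)^{\mathrm T}\,\Theta(x)\big)=(\operatorname{div}\Theta)(x)\det Jx$$

holds in the sense of distributions for all bounded $C^1$-fields $\Theta$ with bounded derivative.¹⁵⁾ Test it, for $x$ and for $x_0$, with a cut-off function equal to $1$ near $\overline\Omega$. Every $\theta\in C_c^1(\mathbb R^n)$ is the divergence of such a field. So the formula in 1) follows for these $\theta$, and then for all measurable $\theta\geqslant 0$. By the area formula, the restriction of $x$ to a suitable set of full measure has multiplicity $\mathbb 1_D$ a. e. This proves 1).

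By 1), preimages of null sets under $x$ are null sets. Hence $J(\psi\circ x)=J\psi(x)\,Jx$ a. e., which gives 2).

For 3), let $|\zeta|+|B|\leqslant\delta$. By (4.2), the derivative of $t\mapsto f(s,\xi+t\zeta,(E+tB)v)+b(s)$ on $[0,1]$ is bounded by $C\delta$ times the function itself. Gronwall's lemma yields (4.3). ∎

### b) Equivalent formulations of the problem.

Define the penalized objective

$$F_{\mu,p}(x)=F(x)+\mu\,\|(a-\det Jx)_+\|_p .\tag{4.4}$$

**Theorem 4.3. (Exact penalization)** *Let Assumptions 2.1. and 4.1. hold.*

*1) There is $\mu_0$ such that $F_{\mu_0,\infty}\geqslant V$ on $\mathrm X$. For $\mu>\mu_0$, the global minimizers of $F_{\mu,\infty}$ on $\mathrm X$ are exactly those of* (P).

*2) Assume further that $f_\xi$ and $f_v$ are bounded on bounded sets of $(\xi,v)$, uniformly in $s$. Let $L>0$ and $1<p<\infty$. Then there is $\mu_0$ such that $F_{\mu_0,p}\geqslant V$ on $\mathrm X_L=\{x\in\mathrm X\mid|Jx|\leqslant L\text{ a. e.}\}$. If* (P) *has a global minimizer in $\mathrm X_L$ and $\mu>\mu_0$, then the minimizers of $F_{\mu,p}$ on $\mathrm X_L$ are exactly the minimizers of* (P) *which lie in $\mathrm X_L$.*

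**Proof.** 1) Let $x\in\mathrm X$ with $F(x)<V$, and put $\delta=\|(a-\det Jx)_+\|_\infty$. Fix a small $0<\delta_0\leqslant a_0/2$. If $\delta\geqslant\delta_0$, it suffices to take $\mu_0\geqslant V/\delta_0$.

Otherwise, $\det Jx\geqslant a_0/2$ and $\rho_x\leqslant1+2\delta/a_0\leqslant2$. Theorem 2.4. gives $\psi$ with $\det J\psi\geqslant\rho_x$ and $\|\psi-\mathrm{id}\|_\infty+\|J\psi-E\|_\infty\leqslant C\delta\leqslant1/2$. By Lemma 4.2.,

$$V\leqslant F(\psi\circ x)\leqslant F(x)+C\delta\,(V+\|b\|_1).$$

2) For $x\in\mathrm X_L$, take $\hat x$ from Theorem 3.1. Both maps and their gradients are uniformly bounded. Hence

$$V\leqslant F(\hat x)\leqslant F(x)+C\|\hat x-x\|_{W^{1,1}}\leqslant F(x)+Cp'\,\|(a-\det Jx)_+\|_p .$$

In both cases, for $\mu>\mu_0$, the penalized objective exceeds $V$ at every infeasible point and agrees with $F$ at feasible points. The assertions about minimizers follow. ∎

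### c) Pontryagin's principle.

Let $T_rv$ denote the vector of the $r\times r$-minors of $v$, so that $T_nv=\det v$.

**Theorem 4.4. (Pontryagin's principle for (P) in regular form)** *Let Assumptions 2.1. and 4.1. hold, and let $x^*\in\mathrm X$ be a global minimizer of* (P). *Put $u^*=Jx^*$, and evaluate $f$, $f_\xi$, $f_v$ at $(s,x^*(s),u^*(s))$.*

*1) There is exactly one function $q\in L^1(\Omega)$ with*

$$q\geqslant0,\qquad q\,(\det u^*-a)=0\quad\text{a. e.},\tag{4.5}$$

*for which $y^{(1)}=f_v-q\operatorname{cof}u^*$ satisfies*

$$(\mathcal K)\qquad\int_\Omega\big(f_\xi\cdot z+y^{(1)}:Jz\big)\,ds=0\qquad\text{for all }z=\varphi\circ x^*,\ \ \varphi\in W_0^{1,\infty}(D,\mathbb R^n).\tag{4.6}$$

*2) For $1\leqslant r<\infty$, we have $\|q\|_r\leqslant C\,r\,\|f+b\|_r$.*

*3) Assume that $f(s,\xi,v)=g(s,\xi,v,T_2v,\dots,T_nv)$, where $g(s,\xi,v,\omega)$ is a Carathéodory function which is convex and continuously differentiable in $(v,\omega)$. Put $w_r^*=T_ru^*$, $y^{(r)}=-g_{\omega_r}$ for $2\leqslant r<n$, and $y^{(n)}=q-g_{\omega_n}$, with derivatives taken at $(s,x^*,u^*,w^*)$. Then, for almost all $s$ and all $(v,\omega)$ with $\omega_n\geqslant a(s)$,*

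$$\begin{aligned}(\mathcal{MP})\qquad&g(s,x^*,v,\omega)-g(s,x^*,u^*,w^*)-y^{(1)}:(v-u^*)\\&\qquad+\sum_{r=2}^ny^{(r)}\cdot\big(\omega_r-w_r^*-DT_r(u^*)(v-u^*)\big)\geqslant0 .\end{aligned}\tag{4.7}$$

*4) If $x^*$ is Lipschitz and $f+b\in L^\infty(\Omega)$, then $q$ and $y^{(1)}$ belong to every $L^r$, $r<\infty$. In this case, $(\mathcal K)$ holds for all $z\in W_0^{1,p}(\Omega,\mathbb R^n)$, $1<p<\infty$.*

**Proof.** • **Step 1.** *The linearized problem.* Put $\rho=\rho_{x^*}\leqslant1$ and $S=\{\rho\leqslant1-\kappa/2\}$, so that $|S|\geqslant\kappa|D|/2$. For $\varphi\in W_0^{1,\infty}(D,\mathbb R^n)$, let $x_t=(\mathrm{id}+t\varphi)\circ x^*$. By (4.3) and dominated convergence, $F(x_t)$ has at $t=0$ the derivative

$$F'(\varphi)=\int_\Omega\big(f_\xi\cdot\varphi(x^*)+(f_v\,u^{*\mathrm T}):J\varphi(x^*)\big)\,ds .$$

By (4.2),

$$|F'(\varphi)|\leqslant C\int_\Omega(f+b)\,\big(|\varphi(x^*)|+|J\varphi(x^*)|\big)\,ds.\tag{4.8}$$

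If $1-\rho+\operatorname{div}\varphi\geqslant\gamma$ for a constant $\gamma>0$, then

$$\det(E+tJ\varphi)-\rho\geqslant(1-t)(1-\rho)+t\gamma-O(t^2)\geqslant0$$

for small $t>0$. Then $x_t$ is feasible, and $F'(\varphi)\geqslant0$.

• **Step 2.** *Separation.* By Step 1, the affine set of pairs $(F'(\varphi),\,1-\rho+\operatorname{div}\varphi)$ in $\mathbb R\times L^\infty(D)$ does not meet the open convex cone $\{(e,\theta)\mid e<0,\ \operatorname{ess\,inf}\theta>0\}$. Hence there are $\lambda_0\geqslant0$ and a nonnegative functional $\mathfrak m\in L^\infty(D)^*$, not both zero, with

$$\lambda_0F'(\varphi)-\langle\mathfrak m,1-\rho+\operatorname{div}\varphi\rangle\geqslant0\qquad\text{for all }\varphi .$$

It follows that

$$\lambda_0F'(\varphi)=\langle\mathfrak m,\operatorname{div}\varphi\rangle,\qquad\langle\mathfrak m,1-\rho\rangle=0.\tag{4.9}$$

In particular, $\mathfrak m$ annihilates all functions which vanish outside $S$. For $0\leqslant h\in L^\infty(D)$, let $\varphi_h$ be the field from Proposition 2.3. Then

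$$0\leqslant\langle\mathfrak m,h\rangle\leqslant\langle\mathfrak m,\operatorname{div}\varphi_h\rangle=\lambda_0F'(\varphi_h).\tag{4.10}$$

• **Step 3.** *Regularity and integrability.* If $\lambda_0=0$, then (4.10) gives $\mathfrak m=0$, which is excluded. So we may take $\lambda_0=1$.

Since $\det u^*\geqslant a_0$, Lemma 4.2. gives $\|\theta\circ x^*\|_p\leqslant C\|\theta\|_p$. Let $h=\mathbb 1_Z$ with $|Z|\to0$. By (2.8), the fields $\varphi_h$ stay bounded in $W^{1,\infty}$ and tend to zero in $W^{1,2}$. By (4.8) and dominated convergence, $F'(\varphi_h)\to0$.

Thus (4.10) shows that $\mathfrak m$ is countably additive and absolutely continuous. It has a density $\hat q\in L^1(D)$. Put $q=\hat q\circ x^*\in L^1(\Omega)$. Since $(\operatorname{cof}v)\,v^{\mathrm T}=(\det v)E$, the relations (4.9) turn into (4.6) and (4.5).

The difference of two such multipliers, transported to $D$, has zero gradient and vanishes on $S$. This proves uniqueness.

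• **Step 4.** *Proof of 2).* Let $0\leqslant\theta\in L^\infty(\Omega)$ vanish outside $\{\det u^*=a\}$, and put $h=\theta\circ(x^*)^{-1}$. Then $\|h\|_{r'}\leqslant C\|\theta\|_{r'}$. By (4.10), (4.8), (2.8) and the Poincaré inequality,

$$a_0\int_\Omega q\,\theta\leqslant\int_D\hat q\,h\leqslant C\,r\,\|f+b\|_r\,\|\theta\|_{r'} .$$

Since $q$ vanishes outside $\{\det u^*=a\}$, assertion 2) follows by duality.

• **Step 5.** *Proof of 3) and 4).* The chain rule gives $y^{(1)}=g_v-\sum_rDT_r(u^*)^{\mathrm T}y^{(r)}$. By convexity of $g$, the left-hand side of (4.7) is therefore at least

$$q\,(\omega_n-\det u^*)=q\,(\omega_n-a)\geqslant0 .$$

If $x^*$ is Lipschitz, then Theorem 3.3., applied to $x_0^{-1}\circ x^*$, shows that it is bi-Lipschitz. Hence every $z\in W_0^{1,\infty}(\Omega,\mathbb R^n)$ has the form $\varphi\circ x^*$. Under the assumptions of 4), $f_\xi$ and $f_v$ are bounded by (4.2). Now 4) follows from 2) and a density argument. ∎

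**Remark 4.5.** The proof compares $x^*$ only with the maps $x_t$. It therefore also applies to a minimizer with finite objective under an additional restriction $Jx\in\mathrm K$, provided that $u^*$ takes its values in a compact subset of $\operatorname{int}(\mathrm K)$. No assumption is made about the set on which (1.2) is active.

---

¹⁴⁾ This growth condition and the variations $(\mathrm{id}+t\varphi)\circ x$ are those of [Ball 02], Section 2.4.

¹⁵⁾ [Müller/Qi/Yan 94], Theorem 3.2.

## 5. Application to hyperelastic image registration.

### a) The registration problem.

We take up the three-dimensional problem with mass-preserving data term from [Wagner 13], Section 5. Let $I_0\in L^\infty(\Omega)$, and let $I_1\in C^1(\mathbb R^3)$ be bounded together with its gradient. For $c_1,c_2,c_3>0$ and $0<\varepsilon<1$, consider

$$\begin{aligned}(\mathrm R)\qquad F(x)=\int_\Omega\Big(&\big(I_1(x)\det Jx-I_0\big)^2+c_1|Jx-E|^2+c_2|\operatorname{cof}Jx-E|^2\\&+c_3(\det Jx-1)^2\Big)\,ds\longrightarrow\inf!\,;\qquad x\in\mathrm X,\quad\det Jx\geqslant\varepsilon\ \text{ a. e.}\end{aligned}\tag{5.1}$$

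We make two changes to the formulation given there. The boundary values are $x_0=\mathrm{id}$, since zero boundary values would force $\int_\Omega\det Jx=0$. Further, we omit the box restriction on $Jx$, which is not needed for the following result.

### b) Exact penalty and optimality conditions.

**Proposition 5.1. (Pontryagin's principle for (R))** *Problem* (R) *has a global minimizer. For all sufficiently large $\mu$, its minimizers are exactly those of $F(x)+\mu\|(\varepsilon-\det Jx)_+\|_\infty$ on $\mathrm X$.*

*For every minimizer $x^*$, put $u=Jx^*$, $w_2=\operatorname{cof}u$ and $w_3=\det u$. There is a unique $q\in L^1(\Omega)$ with $q\geqslant0$ and $q\,(w_3-\varepsilon)=0$ such that*

$$\int_\Omega\Big(2\big(I_1(x^*)w_3-I_0\big)\,w_3\,\nabla I_1(x^*)\cdot\varphi(x^*)+(\Sigma-\varepsilon qE):J\varphi(x^*)\Big)\,ds=0\tag{5.2}$$

*for all $\varphi\in W_0^{1,\infty}(\Omega,\mathbb R^3)$, where*

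$$\begin{aligned}\Sigma={}&2\Big(\big(I_1(x^*)w_3-I_0\big)I_1(x^*)+c_3(w_3-1)\Big)w_3E+2c_1(u-E)u^{\mathrm T}\\&+2c_2\Big(\big((w_2-E):w_2\big)E-w_2(w_2-E)^{\mathrm T}\Big).\end{aligned}\tag{5.3}$$

*The maximum condition $(\mathcal{MP})$ holds with this multiplier.*

**Proof.** The identity is feasible, and Assumptions 2.1. hold with $\kappa=1-\varepsilon$. Along a minimizing sequence, $Jx$, $\operatorname{cof}Jx$ and $\det Jx$ are bounded in $L^2$. Under these bounds, the minors are weakly continuous.¹⁶⁾ The integrand and the restriction are convex in the minors, so a weak limit is a minimizer.

Both $|f_\xi|$ and $|f_vv^{\mathrm T}|$ are bounded by $C(1+|v|^2+|\operatorname{cof}v|^2+|\det v|^2)$, and hence by $C(1+f)$. Thus (4.2) holds with $b=1$, and Theorems 4.3., 1) and 4.4. apply.

At $t=0$, the derivatives of $\operatorname{cof}((E+tB)u)$ and $\det((E+tB)u)$ are $((\operatorname{tr}B)E-B^{\mathrm T})w_2$ and $(\operatorname{tr}B)\,w_3$. This gives $f_vu^{\mathrm T}=\Sigma$, and (4.6) becomes (5.2). ∎

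---

¹⁶⁾ [Ball 77], Section 6.
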